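# Cross-Platform Fidelity Estimation of Continuous-Variable Systems Is Harder Than Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-platform verification reports the max fidelity, the inner product of two states divided by the larger of their purities. In finite dimensions, estimating it costs no more than tomography. We show that this fails for bosonic states under a mean energy constraint. For $m\ge4$ modes with energy $E$ per mode, accuracy $\varepsilon$ takes $\Theta_m(E^{m^2/4+m}\varepsilon^{-m/2-1})$ copies, whereas the cost of tomography grows only as $E^{2m}$. At one photon per mode and fixed accuracy, the cost is $2^{(1/2+o(1))m^2}$, against $2^{O(m)}$ for tomography, for the Uhlmann fidelity, and for joint SWAP tests. The optimal protocol sorts copies by eigenvalue with a reusable reference register and then measures them in shared Haar bases. We also determine the cost with displaced parity measurements, up to logarithmic factors at fixed $m$.

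## I. Introduction

Two separated devices can be compared without a classical description of either output. The figure of merit adopted for this purpose by Elben *et al.* [1] is the max fidelity [2],

$$F_{\max}(\rho,\sigma)=\frac{\operatorname{Tr}(\rho\sigma)}{\max\{\operatorname{Tr}\rho^2,\operatorname{Tr}\sigma^2\}}.\tag{1}$$

Its appeal is that its three ingredients can be measured without reconstructing a state. In dimension $d$, distributed inner product estimation (DIPE) to accuracy $\eta$ takes $\Theta(\max\{\eta^{-2},\sqrt d/\eta\})$ copies [3]. Purities are at least $1/d$, so substitution into Eq. (1) uses $O(d^2/\varepsilon^2)$ copies. This is no more than the cost of tomography [4].

Wang [5] recently gave three DIPE protocols for energy-constrained continuous-variable (CV) states and proposed obtaining $F_{\max}$ by the same substitution. Tang *et al.* [6] analyzed a coordinated homodyne protocol. Li *et al.* [7] conjectured that CV-DIPE is exponentially hard, and a lower bound $\Omega(((E-1/2)/(100\varepsilon))^{m/2}/\varepsilon)$ has since been announced [8]. These results concern additive error in the inner product. In finite dimensions, single-copy purity estimation has been studied by Lee and Wadhwa [9].

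Normalization raises a separate issue for bosons. A truncation error that is negligible compared with one may be large compared with the purity. We therefore ask how many copies the max fidelity itself requires, and whether it remains cheaper than learning the states. To our knowledge, this has not been examined.

**Contributions.** We determine the copy complexity of $F_{\max}$ under local operations and classical communication (LOCC) for every $m\ge4$. Its logarithm is quadratic in $m$, while that of tomography is linear [10]. The quadratic coefficient is half of what substitution into the best bound of Ref. [5] gives. We also find the complexity with displaced parity measurements. For the additive task of Ref. [5], our parity estimator needs about the square root of the parity copy count proved there, and it is optimal up to logarithms at fixed $m$.

**Organization.** Sec. II states the main theorem, certifies truncation relative to the purity, and constructs hard states. Secs. III and IV give the Haar and parity protocols. Sec. V compares the bounds, and Sec. VI lists what remains open. Proofs are in the appendices.

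## II. Fidelity Estimation under an Energy Constraint

### A. The fidelity estimation task

Let $\hat\nu$ be the total photon number of $m$ modes and let $\hat E_m=\hat\nu+m/2$. The input class [5, 10] is

$$\mathcal C_{m,E}=\{\text{states }\tau:\ \operatorname{Tr}(\hat E_m\tau)\le mE\}.\tag{2}$$

Throughout, $m\ge2$, $E\ge3/2$, and $0<\varepsilon\le1/10$. The letters $c,C$ denote positive universal constants that may change from line to line. Put $\bar\nu=E-1/2\ge1$ and $M=m\bar\nu$, so the promise reads $\operatorname{Tr}(\hat\nu\tau)\le M$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Hilbert–Schmidt and operator norms.

For real $L\ge0$, let $P_L$ project onto $\hat\nu\le L$. Its rank is $d(L)=\binom{m+\lfloor L\rfloor}{m}$. Define

$$D=d(M),\qquad N_0=\frac{E^{m/2}}{\sqrt{m!}}\left(\frac{\sqrt D}{\varepsilon}\right)^{1+m/2}.\tag{3}$$

Alice receives copies of $\rho$ and Bob copies of $\sigma$. Let $N^\star$ be the least number of copies per party with which an LOCC protocol estimates $F_{\max}(\rho,\sigma)$ within $\varepsilon$, with probability at least $2/3$, for all $\rho,\sigma\in\mathcal C_{m,E}$. Shared randomness and collective measurements within a laboratory are allowed.

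Let $N^\star_{\rm par}$ be the same quantity when each copy yields only one displaced total parity outcome $\pm1$. The displacements may be chosen adaptively.

**Theorem 1.** *The following bounds hold.*

(a) $N^\star\ge c^mN_0$.

(b) $N^\star\le C^m\sqrt D\,N_0$, *using nonadaptive single-copy measurements.*

(c) *If $m\ge4$, then $N^\star\le C^mN_0$.*

(d) $c^m\varepsilon N_0^2\le N^\star_{\rm par}\le C^m\varepsilon N_0^2\ln^3(E/\varepsilon)$.

*They also hold for the geometric mean fidelity $\operatorname{Tr}(\rho\sigma)/(\|\rho\|_2\|\sigma\|_2)$.*

Let $g=(\bar\nu+1)\ln(\bar\nu+1)-\bar\nu\ln\bar\nu$ be the entropy of a thermal mode with $\bar\nu$ photons.

**Corollary 2.** *For fixed $m\ge4$,*

$$N^\star=\Theta_m\!\left(E^{m^2/4+m}\,\varepsilon^{-m/2-1}\right).\tag{4}$$

*For fixed $E$ and $\varepsilon$, as $m\to\infty$,*

$$\ln N^\star=\frac g4m^2-\frac58m\ln m+O(m),\qquad \ln N^\star_{\rm par}=2\ln N^\star+O(m).\tag{5}$$

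The corollary is derived in Appx. A.

**Normalized error.** An estimator $\hat s$ has *normalized error* $\eta$ if

$$\mathbb E|\hat s-\operatorname{Tr}(\rho\sigma)|^2\le\eta^2\|\rho\|_2^2\|\sigma\|_2^2\quad\text{for all }\rho,\sigma\in\mathcal C_{m,E}.$$

Apply such an estimator to $(\rho,\sigma)$, and locally to $(\rho,\rho)$ and $(\sigma,\sigma)$. By Chebyshev's inequality, with probability at least $2/3$ all three errors are at most $3\eta$ times the corresponding product of norms. Both fidelities are then obtained within $6\eta/(1-3\eta)$.

Dividing $\varepsilon$ by a constant multiplies $N_0$ by at most $C^m$. For the upper bounds it therefore suffices to reach normalized error $C\varepsilon$.

### B. Certified truncation relative to the purity

The Wigner tail certificate of Ref. [5] uses $\tau^2\le\tau$, which discards the purity. To retain it, we balance the energy above $M$ against the deficit below $M$. Only $D$ levels can supply that deficit.

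**Proposition 3.** *Every $\tau\in\mathcal C_{m,E}$ satisfies*

$$\operatorname{Tr}\tau^2\ge\mu:=\frac1{72D},\qquad \operatorname{Tr}[\tau(\hat\nu-M)_+]\le2E\sqrt D\,\|\tau\|_2,\tag{6}$$

$$\operatorname{Tr}(\hat E_m\tau^2)\le4E\sqrt D\,\operatorname{Tr}\tau^2.\tag{7}$$

*Moreover, let $\rho,\sigma\in\mathcal C_{m,E}$, $0\le A\le\rho$, $0\le B\le\sigma$, and $P=P_{M+y}$ with $y>0$. Then*

$$|\operatorname{Tr}(AB)-\operatorname{Tr}(PAP\,PBP)|\le\frac{4E\sqrt D}{y}\sqrt{\|A\|_\infty\|B\|_\infty\|\rho\|_2\|\sigma\|_2}.\tag{8}$$

The proof is in Appx. A. The certified cutoff is of order $E\sqrt D/\varepsilon$ photons, which is exponential in $m$. The next construction shows that this much of Fock space is relevant.

### C. Lower bounds from a rare bright component

A state of the class can have purity of order $1/D$. An eigenvalue of order $D^{-1/2}$ then carries a constant share of the purity, although it is negligible in trace distance. Its small weight lets the eigenvector reach very high photon numbers.

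To make this precise, take the maximally mixed state on the range of $P_{M-\bar\nu/2}$. Displace its first mode by a circular complex Gaussian variable $\beta$ with $\mathbb E|\beta|^2=1/4$, and call the averaged state $\omega$. The displacement is needed only for the parity bound. Set

$$\lambda=d(M-\bar\nu/2)^{-1/2},\qquad L=\frac{\bar\nu}{36\lambda\varepsilon}.$$

Let $\mathcal K$ be the span of the nonvacuum Fock states with at most $L$ photons. For $\phi\in\mathcal K$, define

$$v_\pm=|0\rangle\pm\sqrt{6\varepsilon}\,\phi,\qquad R_\pm=\omega+\lambda|v_\pm\rangle\langle v_\pm|,\qquad\rho_\pm=\frac{R_\pm}{\operatorname{Tr}R_\pm}.\tag{9}$$

**Proposition 4.** *If $1/2\le\|\phi\|^2\le3/2$, then $\rho_\pm$ belong to $\mathcal C_{m,E}$, have equal purities, and satisfy $F_{\max}(\rho_+,\rho_-)<1-2\varepsilon$. Furthermore,*

$$N^\star\ge\frac{c\sqrt{d(L)}}{\lambda\varepsilon}\ge c^mN_0,\qquad N^\star_{\rm par}\ge\frac{c\,d(L)}{\lambda^2\varepsilon}\ge c^m\varepsilon N_0^2.$$

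The proof is in Appx. B. Both bounds apply even to distinguishing $\rho=\sigma$ from $F_{\max}<1-2\varepsilon$.

Perturbing a fixed vector by a weak random one is the device of Anshu, Landau, and Liu [3] for additive error. The quadratic exponent comes from placing this perturbation on the mixed background $\omega$ at weight $\lambda$.

## III. Fidelity Estimation via Coordinated Haar Measurements

We use the collision estimator of Refs. [1, 3]. Our version must allow discarded copies and correlations within groups of copies.

**Collision estimator.** Let $P$ be a projector of rank $d\ge4$. Each party holds $N$ systems, divided into independent groups of $n$, and marks each system as kept or discarded. The parties then draw one shared Haar basis of the range of $P$ and measure every system in it.

Alice records $X_t\in\{1,\dots,d\}$ for system $t$. She sets $X_t=\perp$ if it was discarded or found outside the range of $P$. Bob records $Y_u$ likewise. Put

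$$\hat s=\frac1{N^2}\sum_{t,u=1}^N\kappa(X_t,Y_u),\qquad\kappa(x,y)=(d+1)\delta_{xy}-1,\tag{10}$$

with $\kappa=0$ if either argument is $\perp$.

Let $A$ be the subnormalized state of one of Alice's systems on the event that it is kept, compressed by $P$. We assume that $A$ does not depend on $t$. Let $A_{tt'}$ be the analogous operator for two distinct systems, both kept. Define $B$ and $B_{uu'}$ for Bob.

**Proposition 5.** *Suppose that $A_{tt'}\le(P\rho P)^{\otimes2}$ and $B_{uu'}\le(P\sigma P)^{\otimes2}$ for all $t\ne t'$ and $u\ne u'$. Then $\mathbb E\hat s=\operatorname{Tr}(AB)$ and*

$$\operatorname{Var}\hat s\le C\left[\frac1d+\frac{d\operatorname{Tr}A\operatorname{Tr}B}{N^2}+\frac nN\|\rho\|_2^2\|\sigma\|_2^2\right].\tag{11}$$

Keeping every copy and using the cutoff $M+E\sqrt D/\varepsilon$ gives Theorem 1(b). This loses a factor $\sqrt D$, because the many copies that come from small eigenvalues add collision noise in a very large space.

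By Eq. (8), only large eigenvalues need the large cutoff. We therefore sort the copies by eigenvalue first.

**Spectral sorting.** Set

$$J=\lceil\log_2E\rceil,\qquad a_j=2^{-j}\sqrt\mu,\qquad n=\lceil2^J\mu^{-3/2}\rceil.$$

A party takes $2n$ copies of its state $\tau$. It uses $n$ as a *reference* and $n$ as *targets*. For each target $t$ in turn, it considers the observable

$$G_t=\frac1n\sum_{i\in\text{reference}}\mathbb S_{ti},$$

where $\mathbb S_{ti}$ swaps two copies. It measures projectively which of the following intervals contains $G_t$, and labels the target accordingly:

$$I_0=(a_1,\infty),\qquad I_j=(a_{j+1},a_j]\ \ (1\le j<J),\qquad I_J=(-\infty,a_J].$$

The observable is a rescaled Jucys–Murphy element, and reading eigenvalues through swaps is the idea behind quantum principal component analysis [11]. What matters here is that the same reference serves all $n$ targets with no change in their individual statistics. Sorting thus only doubles the copy count.

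**Proposition 6.** *The subnormalized state $\tau_j$ of a target with label $j$ is the same for all targets, and $\sum_j\tau_j=\tau$. The subnormalized state of two targets with prescribed labels is at most $\tau^{\otimes2}$. For $\tau\in\mathcal C_{m,E}$,*

$$\|\tau_j\|_\infty\le2^{1-j}\|\tau\|_2,\qquad\operatorname{Tr}\tau_j\le\frac{12\,b_j\operatorname{Tr}\tau^2}{\sqrt\mu},\tag{12}$$

*where $b_j=2^j$ for $j<J$ and $b_J=\mu^{-1/2}$.*

Algorithm 1 estimates each term of $\operatorname{Tr}(\rho\sigma)=\sum_{j,k}\operatorname{Tr}(\rho_j\sigma_k)$ with its own cutoff.

> **Algorithm 1. Spectral sorting and coordinated Haar measurements**
>
> **Require:** Copies of $\rho,\sigma\in\mathcal C_{m,E}$ with $m\ge4$; accuracy $\varepsilon$.
>
> **Ensure:** An estimate of $\operatorname{Tr}(\rho\sigma)$ with normalized error $C\varepsilon$.
>
> 1. Set $\theta_j=(j+1)^{-2}$ for $j<J$ and $\theta_J=1$.
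> 2. For each pair $0\le j,k\le J$:
>    - Set $\varepsilon_{jk}=\varepsilon\theta_j\theta_k$, $\ y_{jk}=2^{-(j+k)/2}E\sqrt D/\varepsilon_{jk}$, and $d_{jk}=d(M+y_{jk})$.
>    - Let $N_{jk}$ be the least multiple of $n$ that is at least $\varepsilon_{jk}^{-1}\sqrt{d_{jk}b_jb_k/\mu}+n\varepsilon_{jk}^{-2}$.
>    - Each party sorts $N_{jk}$ fresh targets in groups of $n$, with a new reference for each group. Alice keeps label $j$ and Bob keeps label $k$.
>    - Compute $\hat s_{jk}$ from Eq. (10) with $P=P_{M+y_{jk}}$.
> 3. **Return** $\sum_{j,k}\hat s_{jk}$.

Appx. C proves Propositions 5 and 6 and shows that Algorithm 1 meets its guarantee with at most $C^mN_0$ copies per party. This gives Theorem 1(c).

## IV. Fidelity Estimation via Coordinated Displaced Parity

Let $w_\tau(\boldsymbol\alpha)=(\pi/2)^mW_\tau(\boldsymbol\alpha)$ be the mean displaced parity, where $W_\tau$ is the Wigner function. With $d\upsilon=(4/\pi)^md\boldsymbol\alpha$,

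$$\operatorname{Tr}(\rho\sigma)=\int w_\rho w_\sigma\,d\upsilon,\qquad\int|\boldsymbol\alpha|^2w_\tau^2\,d\upsilon\le\operatorname{Tr}(\hat E_m\tau^2).\tag{13}$$

The first relation is the Wigner inner product identity. The second is proved in Appx. A 2 of Ref. [5], before the step $\tau^2\le\tau$.

Ref. [5] takes one parity outcome at each sampled point. In a large ball, however, $w_\tau$ is tiny at most points and large only at rare ones. We examine many points coarsely and a few points accurately, following the multilevel Monte Carlo principle [12].

Set $\Gamma=4E\sqrt D$ and $R^2=\Gamma/\varepsilon$. The centered ball $B_R$ has $\upsilon$-volume $V=(4R^2)^m/m!$. Define

$$f(\boldsymbol\alpha)=\frac{m}{m-1}\frac{V|\boldsymbol\alpha|^2}{R^2},\qquad T=\left\lceil\log_2\frac V{\mu\varepsilon}\right\rceil.$$

Then $d\upsilon/f$ is a probability measure on $B_R$.

A *level-$\ell$ batch* at a point consists of $32T2^\ell$ parity outcomes per party, with empirical means $\hat w_\rho,\hat w_\sigma$. Its flag $H_\ell$ equals one if $\max\{|\hat w_\rho|,|\hat w_\sigma|\}>2^{-\ell/2}$, and zero otherwise. In particular, $H_0=0$.

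> **Algorithm 2. Multilevel coordinated displaced parity**
>
> **Require:** Copies of $\rho,\sigma\in\mathcal C_{m,E}$; accuracy $\varepsilon$.
>
> **Ensure:** An estimate of $\operatorname{Tr}(\rho\sigma)$ with normalized error $C\varepsilon$.
>
> 1. For $\ell=1,\dots,T$, repeat the following $T2^{T-\ell}$ times:
>    - Draw a shared point $\boldsymbol\alpha\in B_R$ from $d\upsilon/f$.
>    - At this point, obtain $H_{\ell-1}$ and $H_\ell$ from two fresh batches. Obtain $\hat w_\rho,\hat w_\sigma$ from a third batch, of level $\ell$.
>    - Record $Z_\ell=f(\boldsymbol\alpha)(H_\ell-H_{\ell-1})\hat w_\rho\hat w_\sigma$.
> 2. **Return** the sum over $\ell$ of the empirical means of $Z_\ell$.

Appx. D shows that Algorithm 2 attains the upper bound of Theorem 1(d). It also proves the following result for the additive task.

**Corollary 7.** *Displaced parity measurements estimate $\operatorname{Tr}(\rho\sigma)$ on $\mathcal C_{m,E}$ within $\varepsilon$, with probability $2/3$, using $(CE/\varepsilon)^m\varepsilon^{-1}\ln^3(E/\varepsilon)$ copies. Every adaptive parity protocol needs $\Omega_m(E^m\varepsilon^{-m-1})$ copies.*

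The corresponding sufficient count in Ref. [5] is of order $(8eE/\varepsilon)^{2m}\varepsilon^{-2}$.

## V. Comparison of Fidelity Estimation Protocols

Table I compares the bounds. The substitution rows use the guarantees of Ref. [5] at additive accuracy of order $\mu\varepsilon$.

| Method | Exponent of $E$ | Coefficient of $gm^2$ in $\ln N$ | Status |
|---|---|---|---|
| Substitution, parity [5] | $2m^2+4m$ | $2$ | Sufficient |
| Multilevel parity (Alg. 2) | $m^2/2+2m$ | $1/2$ | Optimal for parity |
| Substitution, Haar [5] | $m^2/2+3m/2$ | $1/2$ | Sufficient |
| Single-copy Haar (Thm. 1(b)) | $m^2/4+3m/2$ | $1/4$ | Optimal coefficient |
| Sorting and Haar (Alg. 1) | $m^2/4+m$ | $1/4$ | Optimal for LOCC |

**Table I. Worst-case copy counts for the max fidelity at fixed accuracy.** The second column refers to fixed $m\ge4$ and omits logarithms. The third refers to fixed $E$ and large $m$.

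**The max fidelity is harder than tomography.** Mele *et al.* [10] learn any state in $\mathcal C_{m,E}$ to trace distance $\varepsilon$ with at most $(CE^2/\varepsilon^3)^m$ copies. The Uhlmann fidelity is uniformly continuous in trace distance. At fixed accuracy, two laboratories can therefore estimate it, and the trace distance, with $e^{O(m)}E^{2m}$ copies.

Eq. (4) has a larger energy exponent for every $m\ge5$. By Eq. (5), the separation is superpolynomial as $m$ grows. The same holds against joint SWAP tests, which estimate $F_{\max}$ with $O(D^2/\varepsilon^2)$ copies by Eq. (6).

**Single-copy entropy estimation has the same growth.** Two-copy SWAP tests estimate the second Rényi entropy $-\ln\operatorname{Tr}\tau^2$ with $e^{O(m)}$ copies at fixed energy and accuracy. Single-copy measurements cannot.

**Corollary 8.** *Fix $E$ and an accuracy $\eta\le1/100$. The optimal number $N$ of adaptive single-copy measurements for estimating the second Rényi entropy on $\mathcal C_{m,E}$ satisfies $\ln N=\frac g4m^2-\frac58m\ln m+O(m)$.*

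**A higher moment bound does not remove the quadratic exponent.** Such bounds suppress rare bright events, but any fixed order changes only the coefficient.

**Corollary 9.** *Fix $E$, $\varepsilon$, and an integer $k\ge1$. On the class $\operatorname{Tr}(\hat\nu^k\tau)\le M^k$, the LOCC copy complexity $N$ of $F_{\max}$ satisfies $\ln N=\frac g{4k}m^2+O(m\ln m)$.*

Both corollaries are proved in Appx. E.

## VI. Conclusions

Under a mean energy constraint, dividing by the purity makes cross-platform verification sensitive to components that tomography may safely ignore. We have determined the resulting cost for general local protocols and for displaced parity. These are worst-case statements, and the hard states contain rare events with exponentially many photons. A source model that excludes such events can therefore reduce the cost superpolynomially.

Three cases remain open. For $m=2,3$, our bounds fix the exponent of $\varepsilon$ but leave a gap of $m/2$ in the exponent of $E$. We have not treated $m=1$. We also do not know whether single-copy measurements can match the energy exponent of spectral sorting.

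## Appendix A: Certified Truncation

### 1. Dimension estimates and proof of Corollary 2

The product formula for $d(L)$, together with monotonicity in the number of modes, gives

$$\frac{L^r}{r!}\le d(L)\le\frac{(L+m)^m}{m!}\quad(1\le r\le m),\qquad\frac{d(\ell)}{d(\ell-1)}=1+\frac m\ell\quad(\ell=1,2,\dots).\tag{A1}$$

We have $2^{m-1}\le m^m/m!\le e^m$ and $\bar\nu+1\le4E/3\le2\bar\nu$. Taking $r=m$ and $r=2$ in Eq. (A1) therefore gives

$$\tfrac12(4E/3)^m\le D\le(4E)^m,\qquad \max\{m,E\}\le M\le\sqrt{2D}.\tag{A2}$$

Since $(4/3)^{m^2/4}\ge c^m\sqrt{m!}$, it follows that

$$N_0\ge c^mE^{m^2/4+m}\varepsilon^{-m/2-1}.\tag{A3}$$

Theorem 1 and Eq. (A2) give Eq. (4). For fixed $E$, Stirling's formula gives $\ln D=gm-\frac12\ln m+O(1)$. Inserting this into Eq. (3) gives Eq. (5). ∎

### 2. Proof of Proposition 3

Put $q=\bar\nu/(\bar\nu+1)$. By Eq. (A1), $d(M-x)\le Dq^{\lfloor x\rfloor}$ for $0\le x\le M$. Hence

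$$\|(M-\hat\nu)_+\|_2^2=\int_0^M2x\,d(M-x)\,dx\le D\sum_{i\ge0}(2i+1)q^i=D(2\bar\nu+1)(\bar\nu+1)\le4E^2D.\tag{A4}$$

The energy promise is equivalent to $\operatorname{Tr}[\tau(\hat\nu-M)_+]\le\operatorname{Tr}[\tau(M-\hat\nu)_+]$. Cauchy–Schwarz and Eq. (A4) give the second inequality of Eq. (6).

Next apply Eq. (A4) with $M+E$ in place of $M$. The energy parameter becomes $E+E/m\le3E/2$, and Eq. (A1) gives $d(M+E)\le(1+1/\bar\nu)^{\bar\nu+3/2}D\le8D$. Thus

$$E\le\operatorname{Tr}[\tau(M+E-\hat\nu)_+]\le3E\sqrt{8D}\,\|\tau\|_2,$$

which proves the purity bound.

Since $\hat E_m\le mE+(\hat\nu-M)_+$ and $\tau^2\le\|\tau\|_2\,\tau$, Eq. (6) gives

$$\operatorname{Tr}(\hat E_m\tau^2)\le(mE+2E\sqrt D)\operatorname{Tr}\tau^2.$$

Eq. (7) follows from $m\le\sqrt{2D}$.

Finally, let $Q=1-P$. As in Ref. [5], the map $X\mapsto PXP$ is an orthogonal projection in Hilbert–Schmidt space. The left side of Eq. (8) is therefore at most $\|A-PAP\|_2\|B-PBP\|_2$. Since $Q\le(\hat\nu-M)_+/y$,

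$$\|A-PAP\|_2^2\le2\operatorname{Tr}(QA^2)\le2\|A\|_\infty\operatorname{Tr}(Q\rho)\le\frac{4E\sqrt D}y\|A\|_\infty\|\rho\|_2.\tag{A5}$$

The same bound for $B$ proves Eq. (8). ∎

## Appendix B: Proof of Proposition 4

### 1. Properties of the hard states

The state $\omega$ is invariant under phase rotations of each mode, so it is Fock diagonal. It satisfies $\|\omega\|_2\le\lambda$ and $\operatorname{Tr}(\hat\nu\omega)\le M-\bar\nu/2+1/4\le M-\bar\nu/4$.

Put $x=6\varepsilon\|\phi\|^2\in[3\varepsilon,9\varepsilon]$. Then

$$\operatorname{Tr}(\hat\nu R_\pm)\le M-\bar\nu/4+\lambda xL\le M.$$

Since $\operatorname{Tr}R_\pm\ge1$, both states lie in $\mathcal C_{m,E}$.

The unitary $2|0\rangle\langle0|-1$ exchanges $R_+$ and $R_-$, so their traces and purities agree. Also $\|R_+-R_-\|_2^2=8\lambda^2x$ and $\|R_+\|_2\le\lambda(2+x)$. Therefore

$$1-F_{\max}(\rho_+,\rho_-)=\frac{\|R_+-R_-\|_2^2}{2\|R_+\|_2^2}\ge\frac{4x}{(2+x)^2}\ge\frac{12\varepsilon}{(2+3\varepsilon)^2}>2\varepsilon.$$

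An $\varepsilon$-accurate estimate of either fidelity thus distinguishes the input $(\rho_+,\rho_+)$ from $(\rho_+,\rho_-)$.

By Eq. (A1), $D\lambda^2\le(1+2/\bar\nu)^{\bar\nu/2+1}<9$. Hence $1/\lambda\ge\sqrt D/3$ and $L\ge E\sqrt D/(162\varepsilon)$. Together with $d(L)\ge L^m/m!$, this gives the two comparisons with $N_0$ in the proposition.

Write $d=\dim\mathcal K=d(L)-1$. If $d<400$, then $L$ and $1/(\lambda\varepsilon)$ are bounded by universal constants. Both lower bounds then follow because at least one copy is needed. We assume $d\ge400$ below.

### 2. Hiding a sign in coherent states

**Lemma 10.** *Let $\mathbf z\in\mathbb C^d$ have independent circular complex Gaussian entries with $\mathbb E|z_i|^2=\zeta$. Alice receives the coherent state $|\mathbf z\rangle$, and Bob receives $|\mathbf z\rangle$ or $|-\mathbf z\rangle$. For any LOCC test, the two average acceptance probabilities differ by at most $2\zeta\sqrt d$.*

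*Proof.* We may assume $\zeta\le1/2$. We use the partial transposition argument from quantum data hiding [13].

Replace each of Bob's operations by its complex conjugate in the Fock basis. The new test has the same statistics on $|\mathbf z\rangle|\pm\bar{\mathbf z}\rangle$ as the old one has on $|\mathbf z\rangle|\pm\mathbf z\rangle$. It thus suffices to bound the trace distance between $\xi_+^{\otimes d}$ and $\xi_-^{\otimes d}$, where

$$\xi_\pm=\mathbb E\,|z\rangle\langle z|\otimes|\pm\bar z\rangle\langle\pm\bar z|.$$

These are centered Gaussian states of two modes $a,b$. They have $\langle a^\dagger a\rangle=\langle b^\dagger b\rangle=\zeta$ and $\langle ab\rangle=\pm\zeta$, while $\langle a^2\rangle=\langle b^2\rangle=\langle a^\dagger b\rangle=0$. Comparing covariance matrices gives

$$\xi_\pm=e^{\pm irH}\vartheta\,e^{\mp irH},\qquad H=i(ab-a^\dagger b^\dagger).$$

Here $\vartheta$ is thermal with $h-1/2$ photons in each mode, $h=\sqrt{\zeta+1/4}$, and $h\sinh2r=\zeta$.

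We have $\operatorname{Tr}(\vartheta H^2)=2h^2+1/2\le4h^2$. So $\xi_+$ and $\xi_-$ have purifications whose overlap has modulus at least

$$\operatorname{Re}\operatorname{Tr}(\vartheta e^{2irH})\ge1-\tfrac12(2r)^2\cdot4h^2\ge1-2\zeta^2.$$

The trace distance of the tensor powers is at most $\sqrt{1-(1-2\zeta^2)^{2d}}\le2\zeta\sqrt d$. ∎

### 3. The LOCC bound

Suppose that a protocol uses $N\ge1$ copies per party. Let $\phi\in\mathcal K$ have independent circular Gaussian coordinates of variance $1/d$. By Chebyshev's inequality, $\|\phi\|^2\in[1/2,3/2]$ except with probability at most $4/d\le0.01$.

Put $\mathbf z=\sqrt{48N\lambda\varepsilon}\,\phi$. We show that a fixed local operation turns $|\pm\mathbf z\rangle$ into $\rho_\pm^{\otimes N}$ with high probability.

Let $\Omega$ purify $\omega$, and let $e_*$ be a unit ancilla vector orthogonal to the ancilla support of $\Omega$. Set $\Psi_0=\Omega+\sqrt\lambda\,|0\rangle\otimes e_*$. The vector

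$$\Psi_\pm=\Psi_0\pm\sqrt{6\lambda\varepsilon}\,\phi\otimes e_*$$

purifies $R_\pm$ and has norm at least one.

The symmetric Fock space over $\mathbb C\Psi_0\oplus(\mathcal K\otimes e_*)$ describes $1+d$ auxiliary modes. Its coherent state of amplitude $\sqrt{8N}\,\Psi_\pm$ is the product of a known one-mode coherent state with $|\pm\mathbf z\rangle$. A party prepares the known factor and measures the total particle number.

The outcome $k$ is Poisson with mean at least $8N$, and the remaining state is proportional to $\Psi_\pm^{\otimes k}$. The Chernoff bound gives $\mathbb P(k<N)\le(8e^{-7})^N<0.01$. When $k\ge N$, discarding the ancillas and surplus copies leaves exactly $\rho_\pm^{\otimes N}$.

Running the protocol after these operations gives a test for Lemma 10. Its acceptance probabilities differ by at least $1/3-0.06>1/4$. Since $\zeta=48N\lambda\varepsilon/d$, the lemma yields $N\ge\sqrt d/(384\lambda\varepsilon)$.

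### 4. The parity bound

Now let $\phi$ be uniform on the unit sphere of $\mathcal K$. Then $\operatorname{Tr}R_\pm=1+\lambda(1+6\varepsilon)\le2.6$ does not depend on $\phi$.

Averaging the parity of the first mode over the displacement $\beta$ gives $\frac23(-\frac13)^{\hat\nu_1}$, where $\hat\nu_1$ counts the photons in that mode. Indeed, both operators have expectation $\frac23e^{-4|\gamma|^2/3}$ in every coherent state $|\gamma\rangle$. Hence $|w_\omega|\le2/3$ everywhere, and

$$1-|w_{\rho_\pm}|\ge\frac1{3\operatorname{Tr}R_\pm}\ge\frac18.$$

Fix a displaced parity operator $\Pi$. The variables $2\operatorname{Re}\langle0|\Pi|\phi\rangle$ and $\langle\phi|\Pi|\phi\rangle$ have variances at most $2/d$ and $1/d$. They are uncorrelated by the symmetry $\phi\mapsto-\phi$. Thus $\bar w=\mathbb E_\phi w_{\rho_\pm}$ is independent of the sign, and at every point

$$\mathbb E_\phi(w_{\rho_\pm}-\bar w)^2\le\lambda^2(12\varepsilon+36\varepsilon^2)/d\le18\lambda^2\varepsilon/d.$$

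The relative entropy of a $\pm1$ variable of mean $\bar w$ with respect to one of mean $w=w_{\rho_\pm}$ is at most $(\bar w-w)^2/(1-w^2)\le8(\bar w-w)^2$.

Let $\bar{\mathsf P}$ be the law of the transcript when every outcome has mean $\bar w$ at the chosen point. Let $\mathsf P_{\phi,\pm}$ be its law on the input $(\rho_+,\rho_\pm)$. Under $\bar{\mathsf P}$, the adaptively chosen points do not depend on $\phi$. The chain rule over the $2N$ outcomes therefore gives

$$\mathbb E_\phi\operatorname{KL}(\bar{\mathsf P}\,\|\,\mathsf P_{\phi,\pm})\le288N\lambda^2\varepsilon/d.$$

For every $\phi$, a valid protocol separates $\mathsf P_{\phi,+}$ and $\mathsf P_{\phi,-}$ by at least $1/3$ in total variation. Pinsker's inequality and the triangle inequality give $1/3\le24\sqrt{N\lambda^2\varepsilon/d}$, as required. ∎

## Appendix C: Coordinated Haar Measurements

### 1. Proof of Proposition 5

Let $p_1,\dots,p_d$ be the basis projectors, and let $\Delta=\sum_xp_x\otimes p_x$. On the range of $P\otimes P$, the function $\kappa$ corresponds to the observable $K=(d+1)\Delta-1$.

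We use two standard Haar moment formulas, which follow from the Weingarten calculus [14]:

$$\mathbb E\,p_1^{\otimes r}=\frac{\sum_{\pi\in S_r}\pi}{d(d+1)\cdots(d+r-1)},\qquad\mathbb E\,p_1^{\otimes2}\otimes p_2^{\otimes2}=\frac{(1+\mathbb S_{12})(1+\mathbb S_{34})}{d^4}+O(d^{-5}).$$

Here permutations act on tensor factors, and errors are in operator norm. These formulas give

$$(d+1)\mathbb E\Delta=1+\mathbb S,\qquad(d+1)^2\,\mathbb E\Delta_{12}\Delta_{34}=(1+\mathbb S_{12})(1+\mathbb S_{34})+O(1/d).$$

Consequently $\mathbb EK=\mathbb S$ and $\mathbb EK_{12}K_{34}=\mathbb S_{12}\mathbb S_{34}+O(1/d)$. The first identity gives $\mathbb E\hat s=\operatorname{Tr}(AB)$.

Write $a=\operatorname{Tr}A$ and $b=\operatorname{Tr}B$. The second moment $\mathbb E\hat s^2$ is the average of $\mathbb E[\kappa(X_t,Y_u)\kappa(X_{t'},Y_{u'})]$ over all $(t,u,t',u')$. There are three cases.

*Case $t\ne t'$ and $u\ne u'$.* The term equals $\operatorname{Tr}(A_{tt'}B_{uu'})+O(1/d)$. If neither pair lies within one group, this trace is $(\operatorname{Tr}AB)^2$. The other terms make up a fraction at most $2n/N$. For them, the trace is at most $(\operatorname{Tr}P\rho P\sigma)^2\le\|\rho\|_2^2\|\sigma\|_2^2$ by hypothesis.

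*Case of exactly one equality.* These terms make up a fraction at most $2/N$. For outcomes other than $\perp$,

$$\kappa(x,y)\kappa(x,y')\le(d+1)^2\delta_{xy}\delta_{xy'}+1.$$

Since $(d+1)^2\,\mathbb E\sum_xp_x^{\otimes3}\le6$, each term is at most $7ab$.

*Case of two equalities.* These terms make up a fraction $N^{-2}$. Each is at most $(2d+3)ab$.

Sum the three contributions and subtract $(\operatorname{Tr}AB)^2$. The middle case is absorbed using $ab/N\le\sqrt{ab}/N\le1/d+dab/N^2$. This proves Eq. (11). ∎

### 2. Proof of Theorem 1(b)

Keep every copy, so that $n=1$. Take $y=E\sqrt D/\varepsilon$, $P=P_{M+y}$, $d=d(M+y)$, and $N=\lceil\sqrt d/(\mu\varepsilon)\rceil$. By Eq. (8), the bias is at most $4\varepsilon\|\rho\|_2\|\sigma\|_2$.

Eq. (A1) with $r=\min\{m,4\}$ gives $d\ge c/(\mu\varepsilon)^2$. For $m=2,3$ this step also uses $D\le(4E)^m$. Since purities are at least $\mu$, each term in Eq. (11) is at most $C\varepsilon^2\|\rho\|_2^2\|\sigma\|_2^2$.

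Finally, $M+m\le3\sqrt D\le y$. Hence $d\le(2y)^m/m!$ and $N\le C^m\sqrt D\,N_0$. ∎

### 3. Proof of Proposition 6

Each $G_t$ is a linear combination of permutations, so its spectral projectors commute with $\tau^{\otimes2n}$. Each measurement, averaged over its outcome, therefore leaves $\tau^{\otimes2n}$ unchanged.

Thus the final subnormalized states of all label strings sum to $\tau^{\otimes2n}$. Any partial sum is at most $\tau^{\otimes2n}$, and a partial trace gives the claim about two targets.

Earlier measurements, averaged over their outcomes, do not change the state on which $G_t$ is measured. Later ones do not act on target $t$. Hence, for every target,

$$\tau_j=\operatorname{Tr}_{\rm reference}\!\left[\mathbf 1_{I_j}(G_t)\,\tau^{\otimes(n+1)}\right].$$

These operators are positive and sum to $\tau$. They commute with every unitary that commutes with $\tau$, so they are diagonal in an eigenbasis of $\tau$.

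Let $e$ be a vector of this basis with eigenvalue $p$. Then $\langle e|\tau_j|e\rangle=p\,\mathbb P_e(G_t\in I_j)$, where $\mathbb P_e$ refers to the state $|e\rangle\langle e|\otimes\tau^{\otimes n}$. In this state $\langle\mathbb S_{ti}\rangle=p$, and $\langle\mathbb S_{ti}\mathbb S_{ti'}\rangle=p^2$ for $i\ne i'$. So $G_t$ has mean $p$ and variance at most $1/n$.

The choice of $n$ and Eq. (A2) give

$$na_J\ge1/\mu,\qquad na_J^2\ge\sqrt{72D}/(2E)\ge1.$$

The norm bound in Eq. (12) is immediate for $j=0$. For $j\ge1$ and $p>2a_j$, Chebyshev's inequality gives

$$p\,\mathbb P_e(G_t\le a_j)\le\frac4{np}\le\frac2{na_j}\le2a_j.$$

For $p\le2a_j$ the same bound is trivial. Thus $\|\tau_j\|_\infty\le2a_j\le2^{1-j}\|\tau\|_2$.

For the trace bound, let $j<J$ and $a=a_{j+1}$. Eigenvalues above $a/2$ have total weight at most $2\operatorname{Tr}\tau^2/a$. For all others, $\mathbb P_e(G_t>a)\le4/(na^2)\le4\mu/a$. Hence $\operatorname{Tr}\tau_j\le6\operatorname{Tr}\tau^2/a$, which is Eq. (12). For $j=J$, use $\operatorname{Tr}\tau_J\le1\le\operatorname{Tr}\tau^2/\mu$. ∎

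### 4. Proof of Theorem 1(c)

**Error.** Proposition 6 verifies the hypotheses of Proposition 5 with $A=P\rho_jP$ and $B=P\sigma_kP$. By Eqs. (8) and (12),

$$|\mathbb E\hat s_{jk}-\operatorname{Tr}(\rho_j\sigma_k)|\le8\varepsilon_{jk}\|\rho\|_2\|\sigma\|_2.$$

Since $2^J\le2E$, we have $y_{jk}\ge\sqrt D/(2\varepsilon_{jk})$. Because $m\ge4$, Eq. (A1) gives $d_{jk}\ge y_{jk}^4/24\ge c/(\mu\varepsilon_{jk})^2$.

This bounds the first term of Eq. (11) by $C\varepsilon_{jk}^2\|\rho\|_2^2\|\sigma\|_2^2$. Eq. (12) and the choice of $N_{jk}$ give the same bound for the other two terms. Since $\sum_{j,k}\varepsilon_{jk}\le9\varepsilon$, the triangle inequality in $L^2$ shows that the output has normalized error $C\varepsilon$.

**Copy count.** Each party uses $2\sum_{j,k}N_{jk}$ copies. We have $y_{jk}\ge5\sqrt D\ge M+m$, so $d_{jk}\le(2y_{jk})^m/m!$. The first term defining $N_{jk}$ is therefore at most $C^mN_0\gamma_j\gamma_k$, where

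$$\gamma_j=\sqrt{b_j}\;2^{-jm/4}\,\theta_j^{-1-m/2}.$$

For $j<J$ and $m\ge4$, we have $\gamma_j\le[2^{-j/8}(j+1)^2]^m$. By Eq. (A2), $\gamma_J\le(72D)^{1/4}E^{-m/4}\le C^m$. Hence $\sum_j\gamma_j\le C^m$, and the first terms sum to at most $C^mN_0$.

The second terms and the rounding contribute at most

$$\frac{2n(J+1)^{10}}{\varepsilon^2}\le\frac{CE^2D^{3/2}}{\varepsilon^2}\le\frac{C^mE^{2+3m/2}}{\varepsilon^2}.$$

For $m\ge4$ we have $2+3m/2\le m^2/4+m$. By Eq. (A3), this contribution is also at most $C^mN_0$. ∎

## Appendix D: Coordinated Displaced Parity

### 1. Proof of the upper bound in Theorem 1(d)

Fix a point and put $z=\max\{|w_\rho|,|w_\sigma|\}$. Four empirical means determine $H_{\ell-1}$ and $H_\ell$. By Hoeffding's inequality, all four are within $\frac122^{-\ell/2}$ of their expectations, except with probability at most $8\cdot4^{-T}$.

On this event, both flags vanish if $z<\frac122^{-\ell/2}$, and both equal one if $z>2\cdot2^{-\ell/2}$.

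**Bias.** The batches are independent given the point, so the levels telescope. The output has mean

$$\int_{B_R}w_\rho w_\sigma\,\mathbb P(H_T=1\mid\boldsymbol\alpha)\,d\upsilon.$$

At every point, $|w_\rho w_\sigma|\,\mathbb P(H_T=0\mid\boldsymbol\alpha)\le4\cdot2^{-T}$. This is immediate if $z\le2\cdot2^{-T/2}$ and follows from the Hoeffding bound otherwise.

The mean thus differs from $\int_{B_R}w_\rho w_\sigma\,d\upsilon$ by at most $4V2^{-T}\le4\mu\varepsilon\le4\varepsilon\|\rho\|_2\|\sigma\|_2$. By Eqs. (7) and (13) and Cauchy–Schwarz, the integral outside $B_R$ has modulus at most $\varepsilon\|\rho\|_2\|\sigma\|_2$.

**Variance.** If $\frac122^{-\ell/2}\le z\le2\cdot2^{-\ell/2}$, then

$$\mathbb E[\hat w_\rho^2\hat w_\sigma^2\mid\boldsymbol\alpha]\le(z^2+2^{-\ell})^2\le100\cdot2^{-\ell}z^2.$$

At all other points, $Z_\ell$ vanishes except with probability at most $8\cdot4^{-T}$, and $|Z_\ell|\le2V$. Eqs. (7) and (13) give $\int fw_\tau^2\,d\upsilon\le2V\varepsilon\operatorname{Tr}\tau^2$. Therefore

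$$\mathbb EZ_\ell^2\le200\cdot2^{-\ell}V\varepsilon(\operatorname{Tr}\rho^2+\operatorname{Tr}\sigma^2)+32V^24^{-T}\le432\cdot2^{T-\ell}\varepsilon^2\|\rho\|_2^2\|\sigma\|_2^2.$$

The last step uses $V\le2^T\mu\varepsilon$ and the purity bound in Eq. (6). Level $\ell$ is repeated $T2^{T-\ell}$ times, so the total variance is at most $432\varepsilon^2\|\rho\|_2^2\|\sigma\|_2^2$.

**Copy count.** Each repetition at level $\ell$ uses at most $96T2^\ell$ copies per party. The total is at most $96T^32^T$. We have $2^T\le2V/(\mu\varepsilon)\le C^m\varepsilon N_0^2$ and $T\le Cm^2\ln(E/\varepsilon)$. This gives the stated bound. ∎

### 2. Proof of Corollary 7

Eq. (13) gives $\int|\boldsymbol\alpha|^2w_\tau^2\,d\upsilon\le mE$. Run Algorithm 2 with $\Gamma=mE$ and with $\mu$ replaced by one. The preceding proof, with the purities replaced by one, gives root mean square error $C\varepsilon$. Now $V\le(4eE/\varepsilon)^m$, which yields the upper bound.

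For the lower bound, take $\lambda=1$ in the definition of $L$ and in Eq. (9). The states remain in $\mathcal C_{m,E}$. For unit $\phi$,

$$\operatorname{Tr}\rho_+^2-\operatorname{Tr}(\rho_+\rho_-)=\frac{24\varepsilon}{(\operatorname{Tr}R_+)^2}>2\varepsilon.$$

The argument of Appx. B 4 then gives $N\ge c\,d(L)/\varepsilon$ with $L=\bar\nu/(36\varepsilon)$. ∎

## Appendix E: Entropy and Higher Moments

### 1. Proof of Corollary 8

For the upper bound, apply the estimator of Appx. C 2 to the pair $(\tau,\tau)$. The extra factor $\sqrt D$ changes $\ln N$ by only $O(m)$.

Conversely, an entropy estimate within $\eta$ gives the purity to relative error $2\eta$. Alice and Bob can run a single-copy protocol on $\tau=(\rho+\sigma)/2\in\mathcal C_{m,E}$ by letting a shared coin choose who performs each measurement. They can also run it on $\rho$ and on $\sigma$. A constant number of repetitions makes all three estimates accurate with probability $2/3$.

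Now use

$$\operatorname{Tr}(\rho\sigma)=2\operatorname{Tr}\tau^2-\tfrac12(\operatorname{Tr}\rho^2+\operatorname{Tr}\sigma^2).$$

All three purities are at most the denominator of Eq. (1). This determines $F_{\max}$ within $8\eta/(1-2\eta)\le10\eta$, so Theorem 1(a) applies. ∎

### 2. Proof of Corollary 9

By Jensen's inequality, the class is contained in $\mathcal C_{m,E}$. Its purities are therefore at least $\mu$.

For the upper bound, take $L=M(\varepsilon\sqrt\mu)^{-1/k}$. Markov's inequality gives $\operatorname{Tr}[(1-P_L)\tau]\le\varepsilon\sqrt\mu\le\varepsilon\|\tau\|_2$. The first two inequalities of Eq. (A5) then bound the truncation bias by $2\varepsilon\|\rho\|_2\|\sigma\|_2$. For large $m$ we have $d(L)\ge(\mu\varepsilon)^{-2}$. Proposition 5 thus gives normalized error $C\varepsilon$ with $\lceil\sqrt{d(L)}/(\mu\varepsilon)\rceil$ copies.

For the lower bound, omit the displacement in the definition of $\omega$. Then $\operatorname{Tr}(\hat\nu^k\omega)\le(M-1/2)^k\le M^k-1/2$. With $L=(18\lambda\varepsilon)^{-1/k}$, the states of Eq. (9) satisfy the moment constraint whenever $\|\phi\|^2\le3/2$. The fidelity gap and the LOCC argument of Appx. B are unchanged, and they give $N\ge c\sqrt{d(L)}/(\lambda\varepsilon)$.

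Both choices of $L$ satisfy $\ln d(L)=gm^2/(2k)+O(m\ln m)$, which proves the claim. ∎

## References

[1] A. Elben *et al.*, Phys. Rev. Lett. **124**, 010504 (2020).

[2] Y.-C. Liang, Y.-H. Yeh, P. E. M. F. Mendonça, R. Y. Teh, M. D. Reid, and P. D. Drummond, Rep. Prog. Phys. **82**, 076001 (2019).

[3] A. Anshu, Z. Landau, and Y. Liu, in *Proceedings of STOC 2022*, pp. 44–51; arXiv:2111.03273.

[4] J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, IEEE Trans. Inf. Theory **63**, 5628 (2017).

[5] K. Wang, *Cross-Platform Verification of Continuous-Variable Quantum Systems*, arXiv:2610.39912 (2026).

[6] J. Tang, C. Zheng, Y. Miao, X. Yu, and Z. Zhang, *Distributed Inner-Product Estimation for Continuous-Variable Quantum States*, arXiv:2610.40141 (2026).

[7] Z. Li *et al.*, *Machine learning of quantum data using optimal similarity measurements*, arXiv:2602.23501 (2026).

[8] S. Senge, *LAIF: Autoresearch for the Rest of Us*, arXiv:2612.01141 (2026), Sec. 10.30.46.

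[9] J. Lee and C. Wadhwa, *Optimal Purity Estimation with Incoherent Measurements*, arXiv:2609.40248 (2026).

[10] F. A. Mele *et al.*, Nat. Phys. **21**, 2002 (2025); arXiv:2405.01431, Theorem 2.

[11] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

[12] M. B. Giles, Oper. Res. **56**, 607 (2008).

[13] D. P. DiVincenzo, D. W. Leung, and B. M. Terhal, IEEE Trans. Inf. Theory **48**, 580 (2002).

[14] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).
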